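\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Random Features Representations are Equivalent\\ Only in the Frobenius Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sernau, Bonacina and Saurous showed that optimal importance sampling gives every random features representation of a kernel the same mean squared error. This is the error of the kernel matrix in the Frobenius norm. We determine how far their equivalence extends to other norms, when each representation gets the best sampler for the norm in question.

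In the Schatten $p$-norm, $k$ features of one representation can always be matched, up to a universal constant in the error, by $k^{1+|1/p-1/2|}$ features of any other. This is sharp for every $1\le p\le\infty$, and the worst case is attained by Fourier and positive features for the Gaussian kernel. For a general unitarily invariant norm, the overhead lies between the Banach--Mazur distance from the norm to Euclidean space and the square root of that distance. Hence the equivalence survives, even up to constants, only for norms equivalent to the Frobenius norm.
\end{abstract}

\section{Introduction}

Random features \cite{rr} replace a large kernel matrix with a random matrix of low rank. The starting point is to write the kernel as an expectation.

\begin{defn}
A \emph{representation} of a positive-definite kernel $K$ is a real function $\phi$ and a distribution $\Omega$ with
\[
K(x_1,x_2)=\E_{\omega\sim\Omega}\left[\phi(x_1,\omega)\phi(x_2,\omega)\right].
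\]
\end{defn}

One kernel has many representations. For the Gaussian kernel $e^{-(x_1-x_2)^2/2}$ on the line, with $\Omega$ standard normal, the two best known are
\begin{equation}\label{two}
\phi_F(x,\omega)=\cos\omega x+\sin\omega x,\qquad \phi_+(x,\omega)=e^{\omega x-x^2}.
\end{equation}
These are the Fourier features of \cite{rr}, with a fixed phase, and the positive features of \cite{favor}. A good deal of work has gone into finding better ones \cite{chefs,sharp}.

Sernau, Bonacina and Saurous \cite{source} argue that the search is unnecessary. When $x_1$ and $x_2$ come from the same distribution, they show that all representations have the same average variance once they are importance sampled optimally. Their sampler has since motivated an attention architecture \cite{dark}.

Average variance is the squared Frobenius error of the kernel matrix, and many applications call for a different norm. The worst error of a kernel estimator over all label vectors of unit length is the operator norm. The total error in the spectrum is controlled by the trace norm. In these norms, can a good sampler still make up for a poor representation?

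We show that it cannot, and we find the exact order of the cost. In the operator norm, it can take on the order of $k^{3/2}$ Fourier features to match $k$ positive features, \emph{whatever distribution the Fourier features are sampled from}. In the trace norm the same happens with the roles exchanged. No two representations of any kernel are further apart than this, in any unitarily invariant norm. In between, the exponent for the Schatten $p$-norm is $1+|1/p-1/2|$, with no logarithmic factors and with constants that do not depend on $p$.

The sampler of \cite{source} is a continuous form of the length-squared sampling of Drineas, Kannan and Mahoney \cite{dkm}. Upper bounds on its operator norm error are well developed \cite{rv,hi,tropp}. Other losses are known to favor other samplers, such as leverage scores for regression \cite{bach,avron} and the distributions of \cite{akl} for entrywise sparsification. Liu \cite{liu} finds the unbiased low-rank approximation of a matrix with the least directional variance, with no representation prescribed. To our knowledge, none of this work compares the best sampler for one representation with the best sampler for another outside the Frobenius norm.

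\section{Importance sampling in a general norm}

Fix a data distribution $\mathcal X$, and write $|\cdot|$ for the norm of $L^2(\mathcal X)$ and for the Euclidean norm of a sequence. We view a feature $\phi=\phi(\cdot,\omega)$ as a vector in $L^2(\mathcal X)$, and the kernel as the operator $K=\E_\Omega\,\phi\phi^\top$. We assume that $\tr K=\E K(x,x)$ is finite and scale it to be $1$.

A \emph{sampler} is a probability density $\pi$ with respect to $\Omega$ that is positive wherever $\phi\neq0$. Drawing $\omega$ from it and setting $v=\phi/\sqrt{\pi}$ gives $\E vv^\top=K$. With $k$ independent draws, the estimate and its error are
\[
\hat K=\frac1k\sum_{i=1}^k v_iv_i^\top,\qquad \Delta=\hat K-K .
\]
As in \cite{source}, the draws are always independent. We do not consider coupled schemes such as \cite{simplex}.

Let $s_1(M)\ge s_2(M)\ge\cdots$ be the singular values of $M$, padded with zeros, and let $\|M\|_p$ be their $\ell_p$ norm. Let $\|\cdot\|$ be any unitarily invariant norm, scaled so that a rank-one projection has norm $1$. Then $\|M\|_\infty\le\|M\|\le\|M\|_1$. For a sequence $x$ we put $\|x\|=\|\diag x\|$, and operations on sequences are entrywise. We write $\rms Z=(\E Z^2)^{1/2}$, and $\lesssim$ hides only universal constants.

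\begin{defn}
The \emph{optimal error} of $\phi$ with $k$ features is $\err_k(\phi)=\inf_\pi\rms\|\Delta\|$, where the infimum is over all samplers.
\end{defn}

In the Frobenius norm,
\begin{equation}\label{frob}
k\,\E\|\Delta\|_2^2=\E|v|^4-\tr K^2\ge1-\tr K^2,
\end{equation}
with equality for $\pi=|\phi|^2$. The right side does not involve $\phi$, and this is the equivalence of \cite{source}. To go beyond it we need to measure how far a norm is from the Frobenius norm.

\begin{defn}
The \emph{distortions} of the norm at rank $k$ are
\[
a_k=\max_{0\ne x\in\R^k}\frac{\|x\|}{|x|},\qquad b_k=\max_{0\ne x\in\R^k}\frac{|x|}{\|x\|}.
\]
\end{defn}

Both are at least $1$ and nondecreasing in $k$. Splitting a vector into $m$ pieces shows that $a_{mk}\le\sqrt m\,a_k$ and $b_{mk}\le\sqrt m\,b_k$. The product $a_kb_k$ is the Banach--Mazur distance from $(\R^k,\|\cdot\|)$ to Euclidean space. The John ellipsoid of this norm is invariant under signed permutations and is therefore a ball, so John's theorem \cite{john} gives
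\begin{equation}\label{john}
a_kb_k\le\sqrt k .
\end{equation}

We use some standard facts without further comment. The norm does not increase under compression or pinching, it is monotone under weak majorization, and $s_{i+j-1}(M+M')\le s_i(M)+s_j(M')$ \cite{bhatia}. We also use symmetrization, the contraction principle and the Khintchine--Kahane inequality for independent random signs $\xi_i$ \cite{lt}.

\section{Spectral estimates}

Two representations have nothing in common except $K$. To compare them, we first ask what the success of one of them says about the spectrum of $K$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, with eigenvectors $e_1,e_2,\dots$. Let $Q_j$ project onto the orthogonal complement of $e_1,\dots,e_j$, and let $\tau_j=\sum_{i>j}\lambda_i$. In this section and the next we fix $k$ and abbreviate
\[
Q=Q_1,\qquad \tau=\tau_1,\qquad a=a_k,\qquad b=b_k,\qquad f=\|\one_k\|,
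\]
where $\one_k$ consists of $k$ ones. Note that $f\le a\sqrt k$ and $f\le k$.

\begin{lem}\label{basic}
Suppose some representation and sampler achieve $\rms\|\Delta\|=\varepsilon<\infty$ with $k$ features, and put $\eta=\varepsilon\sqrt k$. Then
\[
\tau\le2b\eta,\qquad \lambda_1\tau\le3b\eta^2,\qquad f\tau_k\le2k\varepsilon,\qquad \|QKQ\|\lesssim\eta .
\]
\end{lem}

\begin{proof}
If $\Delta'$ is an independent copy of $\Delta$, then $\Delta-\Delta'$ has rank at most $2k$. So
\[
k\,\E\|\Delta\|_2^2=\tfrac k2\,\E\|\Delta-\Delta'\|_2^2\le kb^2\,\E\|\Delta-\Delta'\|^2\le4b^2\eta^2 .
\]
By \eqref{frob} the left side is at least $1-\lambda_1=\tau\ge\tau^2$. This is the first claim.

Let $\alpha=\langle v,e_1\rangle^2$ and $\beta=|Qv|^2$, which have means $\lambda_1$ and $\tau$. Then
\begin{gather*}
\Var\alpha+\E\alpha\beta=k\,\E|\Delta e_1|^2\le\eta^2,\\
\Var\beta\le\E\beta^2-\|QKQ\|_2^2=k\,\E\|Q\Delta Q\|_2^2\le4b^2\eta^2 .
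\end{gather*}
Hence $\lambda_1\tau=\E\alpha\beta-\Cov(\alpha,\beta)\le\eta^2+2b\eta^2$, which gives the second claim.

Since $\hat K$ has rank at most $k$, we have $s_j(\Delta)\ge\lambda_{k+j}$. So $\|Q_kKQ_k\|\le\|\Delta\|$, and $M=Q_k\hat KQ_k$ satisfies $\|M\|\le2\|\Delta\|$. But $M$ is positive semidefinite of rank at most $k$, so $\|M\|\ge f\tr(M)/k$. Taking expectations proves the third claim.

Finally, whenever $\lambda_{2j}>0$, let $P_j$ project onto the span of $e_{2j-1}$ and $e_{2j}$. Since $P_jvv^\top P_j$ has rank at most one, $\|P_j(vv^\top-K)P_j\|_2\ge\lambda_{2j}$ for every $v$. Symmetrization and the Khintchine--Kahane inequality give $\E\|P_j\Delta P_j\|_\infty\gtrsim\lambda_{2j}/\sqrt k$. By pinching and Jensen's inequality,
\[
\eta\ge\sqrt k\,\bigl\|(\E\|P_j\Delta P_j\|_\infty)_j\bigr\|\gtrsim\|(\lambda_{2j})_j\|\ge\tfrac12\|QKQ\| .\qedhere
\]
\end{proof}

We also need to control individual singular values of a random sum. Let $Y=\sum_iY_i$ be a finite sum of independent, centered, self-adjoint operators. The noncommutative Rosenthal inequality \cite{jx} states that
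\begin{equation}\label{ros}
\E\|Y\|_8^8\lesssim\tr\left[(\E Y^2)^4\right]+\sum_i\E\|Y_i\|_8^8 .
\end{equation}
If $Y_i=\xi_iM_i$ for fixed operators $M_i$, the last sum can be dropped, by the noncommutative Khintchine inequality \cite{lp}. Elementary proofs of both are in \cite{mackey}.

\begin{lem}\label{envelope}
Suppose $\E Y^2\preceq S$, where $S$ has summable eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and suppose $\|Y_i\|_\infty\le B$ for all $i$. Then for every $j$,
\[
\E\,s_{3j-2}(Y)^8\lesssim\frac1j\sum_{l\ge j}\left(\sigma_l^4+B^6\sigma_l\right).
\]
If $Y_i=\xi_iM_i$, the term $B^6\sigma_l$ can be dropped.
\end{lem}

\begin{proof}
Let $P$ project away from the top $j-1$ eigenvectors of $S$. Then $Y-PYP$ has rank at most $2j-2$, so $s_{3j-2}(Y)^8\le s_j(PYP)^8\le\|PYP\|_8^8/j$. Apply \eqref{ros} to $PYP$, using $\E(PYP)^2\preceq PSP$ and $\sum_i\E\|PY_iP\|_8^8\le B^6\tr(PSP)$.
\end{proof}

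Tail averages of this kind are handled by dyadic grouping, as in Stechkin's lemma. For a nonnegative nonincreasing sequence $x$ and $q\ge1$,
\begin{equation}\label{dyadic}
\Bigl(\frac1j\sum_{l\ge j}x_l^q\Bigr)^{1/q}\le\sum_{i\ge0}2^{i/q}x_{2^ij}.
\end{equation}

The quantity that we will pass from one representation to the other lies halfway between our norm and the Euclidean one. Let $\|M\|_\circ=\|(s_1(M),\dots,s_k(M))\|$. This is again a unitarily invariant norm, and it is at most each of $\|M\|$, $a\|M\|_2$ and $f\|M\|_\infty$. For a square-summable sequence $x$, define
\[
[x]=\sup_{t>0}\ \inf_{x=x'+x''}\left(t|x'|+\frac{\|x''\|_\circ}{t}\right).
\]
This is the Lions--Peetre interpolation norm with parameters $(1/2,\infty)$ \cite{bl}. It is unchanged by rearrangement, it is monotone in each $|x_j|$, and the two trivial splittings give
\begin{equation}\label{geo}
[x]^2\le|x|\,\|x\|_\circ .
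\end{equation}

The next lemma is the main step. It says that small fluctuations force the square root of the spectrum to be small in this norm. The moment comparison in its proof is of the classical Paley--Zygmund type.

\begin{lem}\label{lower}
Let $z_1,\dots,z_k$ be fixed vectors with $\E\|k^{-1/2}\sum_i\xi_iz_iz_i^\top\|_\circ\le\eta$. Then the eigenvalues $\mu=(\mu_j)$ of $\frac1k\sum_iz_iz_i^\top$ satisfy $[\sqrt\mu]\lesssim\sqrt\eta$.
\end{lem}

\begin{proof}
Call $\sum_{j\in J}\mu_j$ the mass of an index set $J$. We claim that every $J$ of mass $m>0$ has a subset $J'$ of mass $\gtrsim m$ with
\begin{equation}\label{piece}
\|\sqrt\mu\,\one_{J'}\|_\circ\lesssim\eta/\sqrt m .
\end{equation}
List the nonzero eigenvalues indexed by $J$ as $\sigma_1\ge\dots\ge\sigma_n$, and let $w_i$ be the projection of $z_i$ onto the span of their eigenvectors. The average of $|w_i|^2$ is $m$. Set
\[
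Y=\frac1{\sqrt k}\sum_{i:\,|w_i|^2\ge m/2}\xi_i\frac{w_iw_i^\top}{|w_i|}.
\]
Then $\E Y^2\preceq\diag\sigma$ and $m/2\le\E\|Y\|_2^2\le m$. By the contraction principle, $\E\|Y\|_\circ\le\eta\sqrt{2/m}$.

Let $X_j=s_{3j-2}(Y)$ and $g_j=\E X_j$ for $j\le n$. Lemma \ref{envelope}, the bound $\sigma_l^4\le\sigma_j^{4/3}\sigma_l^{8/3}$ for $l\ge j$, and \eqref{dyadic} give
\[
\sum_j\frac{\E X_j^3}{\sqrt{\sigma_j}}\lesssim\sum_j\Bigl(\frac1j\sum_{l\ge j}\sigma_l^{8/3}\Bigr)^{3/8}\le\sum_{i\ge0}2^{3i/8}\sum_j\sigma_{2^ij}\le\sum_{i\ge0}2^{-5i/8}m\lesssim m .
\]
Since $\sum_jX_j^2\ge\|Y\|_2^2/3$, the Cauchy--Schwarz inequality gives
\[
\Bigl(\frac m6\Bigr)^2\le\Bigl(\sum_j\E X_j^2\Bigr)^2\le\Bigl(\sum_j\sqrt{\sigma_j}\,g_j\Bigr)\Bigl(\sum_j\frac{\E X_j^3}{\sqrt{\sigma_j}}\Bigr).
\]
So $\sum_j\sqrt{\sigma_j}\,g_j\ge2cm$ for a universal $c>0$. Let $J'$ consist of the indices with $g_j\ge c\sqrt{\sigma_j}$. They contribute at least $cm$ to this sum, and $|g|^2\le m$, so $J'$ has mass at least $c^2m$. Also $\|g\|_\circ\le\E\|Y\|_\circ$, which proves \eqref{piece}.

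Now start from the full index set and remove such subsets one after another. The masses $m_1,m_2,\dots$ that remain before each removal satisfy $m_{i+1}\le(1-c^2)m_i$. Given $t$, let $x''$ be the part of $\sqrt\mu$ removed while $m_i>\eta/t^2$, and let $x'$ be the rest. Then $t|x'|\le\sqrt\eta$, and summing the geometric series from \eqref{piece} gives $\|x''\|_\circ\lesssim t\sqrt\eta$.
\end{proof}

Our last lemma goes in the opposite direction, from the interpolation norm back to fluctuations.

\begin{lem}\label{upper}
Let $y$ be nonnegative, nonincreasing and square-summable. If a random vector $X=(X_1,\dots,X_k)$ satisfies $\E X_j^8\le\frac1j\sum_{l\ge j}y_l^8$ for each $j$, then $\rms\|X\|_\circ\lesssim\sqrt a\,[y]$.
\end{lem}

\begin{proof}
Consider the map that replaces each consecutive block of $m$ entries by a single entry, their average. It has norm $m^{-1/2}$ for $|\cdot|$ and norm at most $1$ for $\|\cdot\|_\circ$. Rescaling $t$ shows that it has norm at most $m^{-1/4}$ for $[\cdot]$. Hence $[(y_{mj})_j]\le m^{-1/4}[y]$. By \eqref{dyadic}, the vector with entries $x_j=(\E X_j^8)^{1/8}$ satisfies
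\[
[x]\le\sum_{i\ge0}2^{i/8-i/4}[y]\lesssim[y].
\]

By scaling, assume $[x]=1$. For each $i\ge0$, take a nearly optimal splitting of $x$ at $t=2^{-i}\sqrt a$, and let $A_i$ be the set where $|x_j''|\ge x_j/2$. Then
\[
|x\one_{A_i^c}|\lesssim2^i/\sqrt a,\qquad \|x\one_{A_i}\|_\circ\lesssim2^{-i}\sqrt a .
\]
Put $j$ in $J_i$ if $i$ is the first index with $j\notin A_i$. By the second bound, the sets $J_i$ partition the support of $x$. On $J_0$ we have $\rms\|X\one_{J_0}\|_\circ\le a|x\one_{J_0}|\lesssim\sqrt a$. For $i\ge1$ and $j\in J_i$, use
\[
|X_j|\le2^{i/2}x_j+2^{-3i/2}X_j^4/x_j^3,\qquad \rms\left(X_j^4/x_j^3\right)=x_j .
\]
Since $J_i\subseteq A_{i-1}\cap A_i^c$, this gives
\[
\rms\|X\one_{J_i}\|_\circ\le2^{i/2}\|x\one_{A_{i-1}}\|_\circ+2^{-3i/2}a\,|x\one_{A_i^c}|\lesssim2^{-i/2}\sqrt a .
\]
Summing over $i$ completes the proof.
\end{proof}

\section{Any representation can match any other}

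We can now show that an arbitrary representation, suitably sampled, falls behind the best one by no more than the Banach--Mazur distance.

\begin{thm}\label{match}
There is a universal constant $C$ such that for every kernel, data distribution and unitarily invariant norm, and any two representations $\phi$ and $\psi$ of the kernel,
\[
\err_N(\psi)\le C\,\err_k(\phi)\qquad\text{whenever}\qquad N\ge k\,a_kb_k .
\]
If $\lambda_1\le1/2$, the sampler $\pi=|\psi|^2$ of \cite{source} achieves this bound in every such norm.
\end{thm}

\begin{proof}
If $\tau=0$, then $K$ has rank one and $\pi=|\psi|^2$ makes no error. So assume $\tau>0$. Fix any sampler for $\phi$ with $\rms\|\Delta\|=\varepsilon<\infty$, and let $\eta=\varepsilon\sqrt k$, which is positive by Lemma \ref{basic}. We will find a sampler for $\psi$ with error $\lesssim\varepsilon$.

\emph{The spectrum.} Let $\sigma_j=\lambda_{j+1}$ be the eigenvalues of $QKQ$. Put $\ell=\varepsilon/f$, so that $\tau_k\le2k\ell$ by Lemma \ref{basic}. We first show that
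\begin{equation}\label{spectrum}
y=\sqrt\sigma+\sqrt\ell\,\one_{2k}\qquad\text{satisfies}\qquad[y]\lesssim\sqrt\eta .
\end{equation}
Let $z_i=Qv_i$, where $v_1,\dots,v_k$ are the samples for $\phi$. By symmetrization and Lemma \ref{basic},
\[
\E_v\E_\xi\Bigl\|k^{-1/2}\sum_i\xi_iz_iz_i^\top\Bigr\|\le2\eta+\|QKQ\|\lesssim\eta .
\]
By Markov's inequality, we may fix samples for which the inner expectation is $\lesssim\eta$ and $\|Q\Delta Q\|\lesssim\varepsilon$. Let $\mu$ list the eigenvalues of $Q\hat KQ$ in nonincreasing order, and let $d$ list the top $k$ singular values of $Q\Delta Q$.

Lemma \ref{lower} gives $[\sqrt\mu]\lesssim\sqrt\eta$. Since $\sqrt d\le\theta\one_k+d/\theta$ for every $\theta>0$, we also have
\[
[\sqrt d]\le\sup_t\inf_\theta\Bigl(t\theta\sqrt k+\frac{\|d\|}{t\theta}\Bigr)\lesssim\sqrt\eta .
\]
Now $\sigma_{2j}\le\sigma_{2j-1}\le\mu_j+d_j$ for $j\le k$, so the first $2k$ entries of $\sqrt\sigma$ contribute $\lesssim\sqrt\eta$ to $[y]$. What remains of $y$ has squared length at most $2k\ell+\tau_k\le4k\ell$. Its entries are at most $\sqrt{2\ell}$, because $\lambda_{2k}\le\tau_k/k$. By \eqref{geo} it contributes $\lesssim(\sqrt k\,f\ell)^{1/2}=\sqrt\eta$. This proves \eqref{spectrum}.

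\emph{The sampler.} Call the problem \emph{spiked} if $\lambda_1>1/2$ and $ab\eta^2<1/2$. Put $\delta=ab\eta^2$ in that case and $\delta=1/2$ otherwise. We always have $\lambda_1\delta\lesssim ab\eta^2$. For $\lambda_1>1/2$ this is immediate, and for $\lambda_1\le1/2$ it follows from $\lambda_1\le2\lambda_1\tau\le6b\eta^2$. We sample $\psi$ with the density
\[
\pi=(1-\delta)|\psi|^2+\delta\,|Q\psi|^2/\tau .
\]
The sample $u=\psi/\sqrt\pi$ satisfies
\begin{equation}\label{bounded}
|u|^2\le1+2\delta,\qquad|Qu|^2\le R:=\tau/\delta .
\end{equation}
These are the only properties of $\pi$ that we use. When $\lambda_1\le1/2$ we have $R\ge1$, so $\pi=|\psi|^2$ has them too. Let $\Gamma$ be the error of $N$ samples. We bound it in three parts.

\emph{The first row and column.} We have $\|\Gamma-Q\Gamma Q\|\le2|\Gamma e_1|$, and
\[
\E|\Gamma e_1|^2\le\frac{(1+2\delta)\lambda_1-\lambda_1^2}{N}=\frac{\lambda_1\tau+2\lambda_1\delta}{N}\lesssim\frac{ab\eta^2}{N}\le\varepsilon^2 .
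\]

\emph{The large singular values of $Q\Gamma Q$.} Put $h=\tau/\sqrt{\delta N}$. By \eqref{bounded},
\[
\E\|Q\Gamma Q\|_2^2\le\E|Qu|^4/N\le h^2.
\]
In the spiked case, Lemma \ref{basic} gives $\tau\le6b\eta^2$, and so $\rms\|Q\Gamma Q\|_\circ\le ah\le6\varepsilon$.

Otherwise $R=2\tau\le4b\eta$, so that $R/N\le4\eta/(ka)\le4\ell$. Apply Lemma \ref{envelope} to $Q\Gamma Q$, with $B=R/N$ and $S=(R/N)QKQ$. For $j\le k$ it gives
\[
\E\,s_{3j-2}(Q\Gamma Q)^8\lesssim\Bigl(\frac RN\Bigr)^4\frac1j\sum_{l\ge j}\left(\sigma_l^4+\ell^3\sigma_l\right)\lesssim\Bigl(\frac RN\Bigr)^4\frac1j\sum_{l\ge j}y_l^8 .
\]
Here we used $\ell^3\sigma_l\le y_l^8$ for $l\le2k$, and $\sum_{l>2k}\ell^3\sigma_l\le2k\ell^4\le2\sum_{k<l\le2k}y_l^8$. The singular values $s_{3j-1}$ and $s_{3j}$ are at most $s_{3j-2}$, so Lemma \ref{upper} and \eqref{spectrum} yield
\[
\rms\|Q\Gamma Q\|_\circ\lesssim\sqrt{R/N}\,\sqrt{a\eta}\le2\varepsilon .
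\]

\emph{The small singular values of $Q\Gamma Q$.} The operator $M=Q_k\Gamma Q_k$ differs from $Q\Gamma Q$ by rank at most $2k$. So the singular values of $Q\Gamma Q$ after the first $3k$ are each at most $\|M\|_1/k$, and their sum is at most $\|M\|_1$. By weak majorization,
\[
\|Q\Gamma Q\|\le3\|Q\Gamma Q\|_\circ+\frac fk\|M\|_1 .
\]
Since $\|M\|_1\le\tau_k+\frac1N\sum_i|Q_ku_i|^2$, we have $\rms\|M\|_1\le2\tau_k+h$. We know that $f\tau_k/k\le2\varepsilon$. In the spiked case, $fh/k\le h\le6\varepsilon$. Otherwise $h\lesssim\varepsilon\sqrt{b/a}$, so $fh/k\lesssim\varepsilon\sqrt{ab/k}\le\varepsilon$ by \eqref{john}.

Adding the three parts gives $\rms\|\Gamma\|\lesssim\varepsilon$.
\end{proof}

It is essential that $x_1$ and $x_2$ share a distribution. If they are fixed at $0$ and $1$, the sampler of \cite{source} makes $\phi_+$ exact with one feature. The product $\phi_F(0,\omega)\phi_F(1,\omega)$ changes sign, so $\phi_F$ has positive variance under every sampler.

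Theorem \ref{match} leaves room for the representations to differ. We show next that they do.

\section{The choice of representation can cost a power of $k$}

Each of the two distortions produces a gap that no sampler can close.

\begin{thm}\label{gap}
There is a universal $c>0$ such that the following hold for every unitarily invariant norm, every $k$ and every $A\ge1$.
\begin{enumerate}
\item For the Gaussian kernel and some finitely supported data distribution, $\err_N(\phi_+)\le A\,\err_k(\phi_F)$ requires $N\ge c\,ka_k/A^3$.
\item For some kernel and data distribution on a finite set, there are representations $\phi$ and $\psi$ such that $\err_N(\psi)\le A\,\err_k(\phi)$ requires $N\ge c\,kb_k/A^2$. For the Schatten norms with $p\ge2$, we may take the Gaussian kernel, $\phi=\phi_+$ and $\psi=\phi_F$.
\end{enumerate}
\end{thm}

The mechanism is visible on well-separated data. A positive feature sees one data point at a time, while a Fourier feature sees all of them together. In the first example, positive features must choose between estimating one heavy point accurately and visiting many light ones. In the second, Fourier features cannot avoid spurious similarity between one point and all the others.

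\begin{proof}
Place mass $m_j$ at $x_j=jL$ for $0\le j\le n$, and let $w=1-m_0$. We identify $L^2(\mathcal X)$ with Euclidean space, so that a feature has coordinates $\sqrt{m_j}\,\phi(x_j,\omega)$. In this proof $e_j$ denotes the coordinate basis and $Q=I-e_0e_0^\top$. The spacing $L$ is always chosen last, and $K\to\diag m$ as $L\to\infty$.

Since $\phi_F(0,\omega)=1$ and $\phi_F^2\le2$, Fourier features satisfy
\begin{equation}\label{fourier}
\langle\phi_F,e_0\rangle=\sqrt{m_0},\qquad|Q\phi_F|^2\le2w,\qquad\E_\Omega|Q\phi_F|^2=w .
\end{equation}
For positive features, $\phi_+(x_j,\omega)^2\,\Omega(d\omega)$ is the normal distribution $\mathcal N(2x_j,1)$.

\emph{Part 1.} Fix $n\ge1$, to be chosen below. Take a nonnegative unit vector $y\in\R^n$ with $\|y\|=a_n$. Set $w=1/(2a_n^2)$ and $m_j=wy_j^2$ for $j\ge1$, discarding any points of mass zero.

Sample $\phi_F$ directly from $\Omega$. By \eqref{fourier}, the $(0,0)$ entry of $\Delta$ vanishes, $\E|Q\Delta e_0|^2\le w/k$, and $\E\|Q\Delta Q\|_2^2\le2w^2/k$. Therefore
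\begin{equation}\label{goodF}
\err_k(\phi_F)\le\frac{2\sqrt w+\sqrt2\,a_nw}{\sqrt k}=3\sqrt{w/k}.
\end{equation}

To treat $\phi_+$, split the line into cells $I_j$ according to the nearest point $2x_j$. Let $c_j$ be the probability of $I_j$ under $\mathcal N(2x_j,1)$, and define
\[
\tilde\phi(\omega)=\sqrt{m_j/c_j}\;\phi_+(x_j,\omega)\,e_j\qquad\text{for }\omega\in I_j .
\]
This is a representation of $\diag m$. As $L\to\infty$ we have $c_j\to1$, and hence $\E_\Omega|\phi_+-\tilde\phi|^2\to0$. If we use the same $N$ draws for $\phi_+$ and $\tilde\phi$, their errors satisfy
\[
\E\|\Delta-\tilde\Delta\|_1\le2\,\E_\Omega\|\phi_+\phi_+^\top-\tilde\phi\tilde\phi^\top\|_1 .
\]
The right side depends on neither $N$ nor the sampler, and it tends to zero. Choose $L$ so that it is at most $\sqrt{w/k}$.

Now fix any sampler. Let $\pi_j$ be the probability that it gives to $I_j$, and let $N_j$ count the draws in $I_j$. Given the counts, $\tilde\Delta$ has a diagonal conditional mean with entries $m_j(N_j/(N\pi_j)-1)$. A binomial variable of variance $s$ has fourth central moment at most $s+3s^2$. By H\"older's inequality, its mean absolute deviation is at least $s/\sqrt{1+3s}$. Two uses of Jensen's inequality give
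\[
\E\|\tilde\Delta\|\ge\|r\|,\qquad r_j=\frac{m_j(1-\pi_j)}{\sqrt{1+3N\pi_j(1-\pi_j)}} .
\]
We claim that
\begin{equation}\label{badP}
\|r\|^2\gtrsim w\min\left(\frac1n,\frac{a_n}N\right).
\end{equation}
Let $\delta=1-\pi_0$. Since $m_0\ge1/2$, we have $r_0\ge\delta/(2\sqrt{1+3N\delta})$. If $\delta\ge1/2$, then $r_0^2\gtrsim1/N\ge wa_n/N$, as required.

Otherwise $\pi_j\le1/2$ for all $j\ge1$. For nonnegative sequences, the inequality of arithmetic and geometric means gives $\|\sqrt{xx'}\|^2\le\|x\|\|x'\|$. Thus
\[
wa_n^2=\bigl\|(\sqrt{m_j})_{j\ge1}\bigr\|^2\le2\|r\|\,\bigl\|(\sqrt{1+3N\pi_j})_{j\ge1}\bigr\|\le2\|r\|\,a_n\sqrt{n+3N\delta}.
\]
If $N\delta\le n$, this gives $\|r\|^2\ge w/(32n)$. If $N\delta>n$, it gives $\|r\|\ge wa_n/(4\sqrt{N\delta})$, while also $\|r\|\ge r_0\ge\sqrt{\delta/N}/4$. Multiplying these two bounds eliminates $\delta$ and proves \eqref{badP}.

By \eqref{goodF} and \eqref{badP}, the inequality $\err_N(\phi_+)\le A\,\err_k(\phi_F)$ implies $\min(1/n,a_n/N)\le C_0A^2/k$ for a universal $C_0$. Choose $n=\lfloor k/(2C_0A^2)\rfloor$. Then $N\ge ka_n/(C_0A^2)$, and $a_k\le\lceil k/n\rceil^{1/2}a_n\lesssim Aa_n$, which proves Part 1. If this choice gives $n=0$, then $ka_k\le k^{3/2}\lesssim A^3$ and there is nothing to prove.

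\emph{Part 2.} Write $b=b_k$ and take $m_0=1/(2b)$, so that $w\ge1/2$. It suffices to find representations with
\begin{equation}\label{goal}
\err_k(\phi)\lesssim\frac1{b\sqrt k}\qquad\text{and}\qquad\err_N(\psi)^2\gtrsim\frac1{bN}\quad\text{for all }N .
\end{equation}
For any sampler of any $\psi$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cross}
N\,\E\|\Delta\|^2\ge N\,\E|Q\Delta e_0|^2\ge\bigl(\E_\Omega\left[|\langle\psi,e_0\rangle|\,|Q\psi|\right]\bigr)^2-|QKe_0|^2 .
\end{equation}

Consider first the Schatten $p$-norm with $p\ge2$, for which $b=k^{1/2-1/p}$. Set $m_j=w/n$ for $j\ge1$. By \eqref{fourier} we have $\E_\Omega|Q\phi_F|\ge\sqrt{w/2}$. So for $\psi=\phi_F$, the right side of \eqref{cross} is at least $1/(8b)-o(1)$ as $L\to\infty$.

For $\phi=\phi_+$, draw $\omega$ from $\frac12\mathcal N(0,1)+\frac1{2n}\sum_{j\ge1}\mathcal N(2x_j,1)$. Every coordinate of the sample $v$ is at most $\sqrt2$. As $L\to\infty$, it converges in distribution to a vector that equals $\sqrt{2m_0}\,e_0$ with probability $1/2$, and otherwise equals $\sqrt{2w}\,e_j$ for a uniformly random $j\ge1$. By boundedness, $\rms\|\Delta\|_p$ converges as well.

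In the limit $\Delta$ is diagonal, and its $(0,0)$ entry has standard deviation $m_0/\sqrt k$. The rest has norm at most $2k^{1/p-1}+n^{1/p-1}$, unless some $j\ge1$ is drawn twice. That event has probability at most $k^2/n$, and the norm is then at most $3$. Since $k^{1/p-1}=1/(b\sqrt k)$, taking $n$ and then $L$ large gives \eqref{goal}.

For a general norm, we adapt the light points to the norm. Take a nonnegative nonincreasing unit vector $y\in\R^k$ with $\|y\|=1/b$. For each $i\ge0$ with $2^i\le k$, form a block of $2^i$ copies of $y_{2^i}$. Their concatenation has fewer than $2k$ entries, and its $j$th entry lies between $y_j$ and $y_{\lceil j/2\rceil}$. So its squared length lies in $[1,2]$ and its norm is at most $2/b$. Delete the blocks whose value is below $1/(2\sqrt k)$, which removes squared length at most $1/2$, and normalize. We obtain a unit vector $z$ with $\|z\|\lesssim1/b$, whose value on each remaining block $i$ is some $\zeta_i\gtrsim1/\sqrt k$.

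Choose block $i$ with probability $2^i\zeta_i^2$, and let $u$ be a uniformly random unit vector supported on that block. Define
\[
\psi=\sqrt{m_0}\,e_0+\sqrt w\,u,\qquad
\phi=\begin{cases}\sqrt{2m_0}\,e_0&\text{with probability }1/2,\\ \sqrt{2w}\,u&\text{otherwise.}\end{cases}
\]
Both represent $\diag(m_0,wz^2)$, which is the kernel $\one[x_1=x_2]$ under the data distribution $(m_0,wz^2)$. For $\psi$, the right side of \eqref{cross} is $m_0w\ge1/(4b)$.

Sample $\phi$ without reweighting. Its error is block diagonal, and the $(0,0)$ entry again has standard deviation $m_0/\sqrt k$. For a unit vector $g$ in block $i$ and an integer $q\ge1$, the moments of the uniform distribution on a sphere give
\[
\E\langle\phi,g\rangle^{2q}\le2^i\zeta_i^2\,q!\,(4/2^i)^q .
\]
By Bernstein's inequality, with probability at least $1-2e^{-s}$,
\[
|g^\top\Delta g|\lesssim\zeta_i\sqrt{\frac{s}{2^ik}}+\frac{s}{2^ik}.
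\]
For $t\ge1$, set $s=2^i(3+t)$. Take a union bound over a $\frac14$-net of at most $9^{2^i}$ unit vectors, and then over $i$. With probability $1-O(e^{-t})$, every block $i$ of $\Delta$ has operator norm $\lesssim t\zeta_i/\sqrt k$. On that event $\|Q\Delta Q\|\lesssim t\|z\|/\sqrt k$. Integrating over $t$ proves \eqref{goal}.
\end{proof}

Together, the two theorems place the worst overhead $N/k$ between $\max(a_k,b_k)$ and $a_kb_k$, up to constants. The lower bound is at least the square root of the upper bound. We do not determine the exact order when both distortions are unbounded, but the bounds agree whenever one of them stays bounded.

\begin{corr}
Let $1\le p\le\infty$. In the Schatten $p$-norm, any representation matches the error of $k$ features of any other, up to a universal factor, using
\[
N=\bigl\lceil k^{1+|1/p-1/2|}\bigr\rceil
\]
features. For any fixed factor this order is necessary, already for the two representations in \eqref{two}. No unitarily invariant norm requires more than $\lceil k^{3/2}\rceil$ features.
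\end{corr}

Indeed, for a Schatten norm one distortion equals $1$ and the other equals $k^{|1/p-1/2|}$. The last sentence follows from \eqref{john}. So the operator norm and the trace norm are both extreme cases, and in these examples they prefer opposite representations.

We can also say exactly when the equivalence of \cite{source} persists.

\begin{corr}
For a unitarily invariant norm, the following are equivalent.
\begin{enumerate}
\item There are a constant $A$ and an integer $B$ such that $\err_{Bk}(\psi)\le A\,\err_k(\phi)$ for every $k$, every kernel and data distribution, and every pair of representations.
\item The norm is within constant factors of the Frobenius norm.
\end{enumerate}
\end{corr}

By Theorem \ref{gap}, the first statement forces $a_k$ and $b_k$ to be bounded, which is the second. Theorem \ref{match} gives the converse. Optimal sampling therefore makes the choice of representation irrelevant for the Frobenius norm and the norms equivalent to it, and for no other unitarily invariant norm.

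\begin{thebibliography}{99}

\bibitem{akl} D.~Achlioptas, Z.~Karnin and E.~Liberty. Near-optimal entrywise sampling for data matrices. \emph{NeurIPS}, 2013.

\bibitem{avron} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker and A.~Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. \emph{ICML}, 2017.

\bibitem{bach} F.~Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{JMLR} 18, 2017.

\bibitem{bl} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.

\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{favor} K.~Choromanski et al. Rethinking attention with Performers. \emph{ICLR}, 2021.

\bibitem{dkm} P.~Drineas, R.~Kannan and M.~W.~Mahoney. Fast Monte Carlo algorithms for matrices I: approximating matrix multiplication. \emph{SIAM J. Comput.} 36, 2006.

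\bibitem{dark} A.~Farzam, H.~Mobahi, N.~A.~Miller and L.~Sernau. Data-aware random feature kernel for transformers. arXiv:2603.04127, 2026.

\bibitem{hi} J.~T.~Holodnak and I.~C.~F.~Ipsen. Randomized approximation of the Gram matrix: exact computation and probabilistic bounds. \emph{SIAM J. Matrix Anal. Appl.} 36, 2015.

\bibitem{john} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, 1948.

\bibitem{jx} M.~Junge and Q.~Xu. Noncommutative Burkholder/Rosenthal inequalities II: applications. \emph{Israel J. Math.} 167, 2008.

\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{chefs} V.~Likhosherstov et al. Chefs' random tables: non-trigonometric random features. arXiv:2205.15317, 2022.

\bibitem{sharp} V.~Likhosherstov et al. FAVOR\#: sharp attention kernel approximations via new classes of positive random features. arXiv:2302.00787, 2023.

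\bibitem{liu} K.~Liu. Unbiased low-rank approximation for repeated matrix-vector multiplication: stability and optimal sampling. arXiv:2611.00787, 2026.

\bibitem{lp} F.~Lust-Piquard. In\'egalit\'es de Khintchine dans $C_p$ $(1<p<\infty)$. \emph{C. R. Acad. Sci. Paris} 303, 1986.

\bibitem{mackey} L.~Mackey, M.~I.~Jordan, R.~Y.~Chen, B.~Farrell and J.~A.~Tropp. Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.} 42, 2014.

\bibitem{rr} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.

\bibitem{simplex} I.~Reid, K.~Choromanski, V.~Likhosherstov and A.~Weller. Simplex random features. \emph{ICML}, 2023.

\bibitem{rv} M.~Rudelson and R.~Vershynin. Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM} 54, 2007.

\bibitem{source} L.~Sernau, S.~Bonacina and R.~A.~Saurous. All random features representations are equivalent. arXiv:2406.18802, 2024.

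\bibitem{tropp} J.~A.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.

\end{thebibliography}

\end{document}
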